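# Do Graph Neural Networks Need Port Numbering to Approximate Combinatorial Problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato, Yamada, and Kashima arranged graph neural networks (GNNs) in a strict hierarchy of three classes, which use set aggregation, multiset aggregation, and port numbering. They determined approximation ratios for the strongest class. In this paper, we ask at which step of the hierarchy these ratios are gained. For minimum dominating set and minimum vertex cover, the answer is the first step. Given any weak 2-coloring, a multiset GNN such as GIN finds a dominating set with at most half of the nodes. It therefore attains the optimal ratio $(\Delta+1)/2$ without ports, where $\Delta$ is the maximum degree. For vertex cover with a 2-coloring, the optimal ratio is $2-(2+o(1))\ln\Delta/\Delta$ both with and without ports. The best previous lower bound for this problem was $1+\delta$ for a small constant $\delta$. In contrast, set aggregation has optimal ratios $(1+o(1))\Delta$ and $\sqrt\Delta/2+O(1)$ for the two problems, with or without a coloring.

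## 1 Introduction

Sato et al. [14] related GNNs to distributed local algorithms. They distinguished SB-GNNs, which receive the set of neighboring embeddings, MB-GNNs, which receive the multiset, and VV$_\text{C}$-GNNs, which also use a port numbering. Each class solves strictly more graph problems than the preceding one. Their model CPNGNN is as powerful as the whole third class. With a weak 2-coloring as a node feature, its ratio for minimum dominating set improves from $\Delta+1$ to $(\Delta+1)/2$.

This improvement uses both a new architecture and a new feature. Is the architecture needed, or would the same feature help an ordinary GNN equally? The known proof does not tell us, because it uses ports to partition the graph into stars. An MB-GNN cannot do this. In a regular 2-colored graph, it cannot distinguish any two nodes of the same color.

We answer the question for both node problems and all three features considered in [14]. Table 1 shows the result. We omit maximum matching because its output is itself defined through ports.

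**Table 1.** Optimal approximation ratios. Stars mark the main new results.

| Problem | Feature besides degree | SB-GNNs | MB-GNNs | VV$_\text{C}$-GNNs |
|---|---|---|---|---|
| Dominating set | none | $\Delta+1$ | $\Delta+1$ | $\Delta+1$ |
| Dominating set | weak 2-coloring or 2-coloring | $(1+o(1))\Delta$ ★ | $\frac{\Delta+1}{2}$ ★ | $\frac{\Delta+1}{2}$ |
| Vertex cover | none or weak 2-coloring | $\frac{\sqrt\Delta}{2}+O(1)$ ★ | $2$ | $2$ |
| Vertex cover | 2-coloring | $\frac{\sqrt\Delta}{2}+O(1)$ ★ | $2-(2+o(1))\frac{\ln\Delta}{\Delta}$ ★ | $2-(2+o(1))\frac{\ln\Delta}{\Delta}$ ★ |

We make three contributions:

- We show that GIN attains every ratio that [14] proves for CPNGNNs on node problems. The missing ingredient was a dominating set algorithm that never singles out a neighbor.
- We determine the ratio for 2-colored vertex cover up to the second-order term and show that ports do not change this term. We also prove a $2-o(1)$ lower bound for randomized algorithms with sublogarithmically many rounds.
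- We show that set aggregation loses a factor of about $2$ for colored dominating set and a factor of $\Theta(\sqrt\Delta)$ for vertex cover, at any depth.

## 2 Related Work

### 2.1 Graph Neural Networks

Xu et al. [16] introduced GIN and showed that sum aggregation distinguishes more graphs than max aggregation. Sato et al. [14] began the study of approximation ratios of GNNs, and later improved some ratios by adding random features [15]. All GNNs constructed here are deterministic and have no identifiers.

### 2.2 Distributed Local Algorithms

Hella et al. [8] proved the hierarchy behind the three GNN classes. Åstrand and Suomela [2] gave a 2-approximation for vertex cover without ports. Åstrand et al. [1] obtained the tight ratio $(\Delta+1)/2$ for dominating set in weakly 2-colored graphs. Their algorithm meets Ore's bound of $n/2$ nodes [11] by using ports.

Göös and Suomela [7] proved that, for some $\delta>0$, no $o(\log n)$-round algorithm finds a $(1+\delta)$-approximate vertex cover in 2-colored graphs of maximum degree 3. We borrow their idea of interpolating between instances by attaching leaves, and combine it with a theorem of Perkins and Wang [13] on balanced independent sets. Without a coloring, a $2-\varepsilon$ lower bound follows from an argument of Trevisan presented in [12]. That argument hides whether the graph is bipartite, so it does not apply to our inputs.

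Our vertex cover algorithm follows the classical plan of combining a fractional cover with an independent set [9]. It derandomizes the one-sided sampling used for balanced independent sets [5, 13]. The convexity property that we use is standard in submodular optimization [4]. General distributed rounding methods such as [6] schedule conflicting nodes with an auxiliary coloring, which an MB-GNN cannot compute.

Avis and Imamura [3] proved bounds of $\sqrt\Delta/2+O(1)$ for a sequential vertex cover heuristic that scans nodes in degree order. Our upper bound for SB-GNNs adapts theirs. Our lower bound covers all SB-GNNs.

## 3 Preliminaries

### 3.1 Problem Setting

**Notation.** The input is a simple graph $G=(V,E)$ with $n$ nodes. We write $N(v)$ for the neighbors of $v$ and put $N(S)=\bigcup_{v\in S}N(v)$. The minimum sizes of a dominating set and a vertex cover are $\gamma$ and $\tau$.

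**Assumption 1 (Degrees).** All degrees are at most a fixed $\Delta\ge2$. Isolated nodes can be recognized and handled optimally, so we assume that there are none. Asymptotic notation in ratios refers to $\Delta\to\infty$.

**Assumption 2 (Features).** Each node knows its degree and possibly a color, white or black. In a *weak 2-coloring*, every node has a neighbor of the other color. In a *2-coloring*, all its neighbors have the other color.

**Approximation Ratios.** A GNN has ratio $\alpha$ if its output is feasible and at most $\alpha$ times the optimum for every graph, every admissible coloring, and every consistent port numbering. Its depth and parameters may depend on $\Delta$ but not on $n$. The *optimal ratio* of a class is the infimum of the ratios of its members.

### 3.2 Known Model Classes

A layer computes the next embedding of $v$ as an arbitrary function of its current embedding and the information received from its neighbors.

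**SB-GNNs** receive the set of neighboring embeddings. Max pooling is an example.

**MB-GNNs** receive the multiset. Under our assumptions, each layer has finitely many possible embeddings, so GIN can simulate any MB-GNN [16]. Indeed, with one-hot encodings, $(\Delta+1)z_v+\sum_{u\in N(v)}z_u$ determines both $z_v$ and the multiset, and a multilayer perceptron can realize any function on a finite set.

**VV$_\text{C}$-GNNs** use a consistent port numbering, in which each node numbers its incident edges. A node receives each neighboring embedding together with the two numbers of the connecting edge. CPNGNNs solve the same problems as this class [14, Theorem 3].

## 4 Dominating Sets without Port Numbering

Our first result removes ports from Theorem 5 of [14]. The proofs of all results are in Appendix A.

**Theorem 1.** *Given a weak 2-coloring, an MB-GNN with $O(\Delta)$ layers computes a dominating set with at most $n/2$ nodes. Consequently, with either a weak 2-coloring or a 2-coloring, MB-GNNs attain the ratio $(\Delta+1)/2$, which is optimal even for VV$_\text{C}$-GNNs.*

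The construction is Algorithm 1. It maintains a shrinking bipartite graph $H$. Neighbors, degrees, and color classes in the algorithm always refer to the current $H$. The *load* of a node is
$$\ell(x)=\sum_{y\in N(x)}\frac1{\deg(y)}.$$
To *settle* a set $S$ means to add $S$ to the output and delete $S\cup N(S)$ from $H$.

**Algorithm 1: A dominating set without ports**

Let $H$ consist of all nodes and all edges whose ends have different colors. Repeat the following $2\Delta$ times, executing each step simultaneously at all nodes.

*For $(X,Y)=(\text{white nodes},\text{black nodes})$, and then with the roles exchanged:*

1. Mark each $x\in X$ *heavy* if $\ell(x)\ge1$ and *light* otherwise.
2. Settle the set of $y\in Y$ whose neighbors are all light.
3. Call a remaining $y\in Y$ *mixed* if it has a light neighbor, and *unmixed* otherwise.
4. Settle the set of $x\in X$ whose neighbors are all unmixed.
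5. Each $x\in X$ with an unmixed neighbor deletes its edges to mixed neighbors.

*Then, for each of the four pairs $(i,j)\in\{\text{heavy},\text{light}\}^2$ in turn:*

6. Delete each edge between a white node $w$ marked $i$ and a black node $b$ marked $j$, provided that $w$ has a neighbor not marked $j$ and $b$ has a neighbor not marked $i$.

Intuitively, the sets $S\cup N(S)$ replace the stars. They can be arbitrarily large, but the loads certify locally that $|S|\le|N(S)|$. Wherever the marks disagree so that nothing can be settled, the disagreement identifies edges that can safely be deleted.

## 5 Vertex Covers with Color Features

Sato et al. [14] treat vertex cover only with the degree feature. A weak 2-coloring is easily seen to make no difference.

**Proposition 2.** *With a weak 2-coloring, both MB-GNNs and VV$_\text{C}$-GNNs have optimal ratio $2$ for minimum vertex cover.*

A 2-coloring is more promising. It lets CPNGNNs approximate maximum matching arbitrarily well [14, Theorem 10], and matching and vertex cover have equal optima in bipartite graphs. The next theorem shows that the gain for vertex cover is positive for every $\Delta$ but vanishes as $\Delta$ grows.

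**Theorem 3.** *With a 2-coloring, both MB-GNNs and VV$_\text{C}$-GNNs have optimal ratio $2-(2+o(1))\ln\Delta/\Delta$ for minimum vertex cover. More precisely:*

*(a) For all $\Delta\ge2$ and $\varepsilon>0$, some MB-GNN has ratio $1+(1-1/\Delta)\Delta^{-1/(\Delta-1)}+\varepsilon$.*

*(b) For all large $\Delta$, some MB-GNN has ratio $2-2(\ln\Delta-3\ln\ln\Delta-1)/\Delta$.*

*(c) Every VV$_\text{C}$-GNN has ratio at least $2-(2+o(1))\ln\Delta/\Delta$, where the $o(1)$ term depends only on $\Delta$.*

For example, (a) gives $1.385$ for $\Delta=3$ and $1.473$ for $\Delta=4$.

A slightly weaker lower bound holds in the randomized LOCAL model used in [7]. There, nodes have unique identifiers, private random bits, unbounded messages, and an upper bound on $n$.

**Theorem 4.** *Fix $\Delta\ge10$. Suppose that an $o(\log n)$-round randomized LOCAL algorithm always outputs a vertex cover of a 2-colored graph, and that its expected size is at most $\alpha\tau$. Then $\alpha\ge2-4\ln(\Delta-1)/(\Delta-1)$.*

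The upper bounds rest on the following lemma. It says that an MB-GNN can match the expected value of a certain random choice without using randomness.

**Lemma 5 (Anonymous rounding).** *Consider a bipartite graph with known sides $X,Y$ and degrees at most $\Delta$, possibly with isolated nodes. Each $x\in X$ holds $p_x\in[0,1]$ and each $y\in Y$ holds $c_y\ge0$. An MB-GNN with $O(\Delta)$ layers computes $A\subseteq X$ such that*
$$|A|+\sum_{y\in Y\setminus N(A)}c_y\ \ge\ \Phi(p):=\sum_{x\in X}p_x+\sum_{y\in Y}c_y\prod_{x\in N(y)}(1-p_x).$$

## 6 Limits of Set Aggregation

We now turn to the lowest class. An SB-GNN knows how many neighbors a node has and which kinds occur among them. It does not know how many there are of each kind. This cancels the benefit of a coloring, up to lower-order terms.

**Theorem 6.** *For each of the three features, the optimal ratio of SB-GNNs for minimum dominating set lies between $\Delta-\sqrt\Delta-2$ and $\Delta+1$.*

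**Theorem 7.** *For each of the three features, the optimal ratio of SB-GNNs for minimum vertex cover lies between $\lfloor\sqrt\Delta\rfloor/2$ and $(\sqrt\Delta+3)/2$. One layer with the degree feature achieves the upper bound.*

In particular, no max-pooling GNN with these features approximates vertex cover within a factor independent of $\Delta$, whereas GIN achieves $2$.

## 7 Conclusion

We located the approximation ratios of dominating set and vertex cover within the GNN hierarchy. Passing from sets to multisets improves them substantially. Adding ports leaves the optimal ratio unchanged in five of the six combinations of problem and feature. In the sixth, 2-colored vertex cover, it changes the ratio by at most $o(\ln\Delta/\Delta)$.

We have not proved exact equality for each fixed $\Delta$ in that case. We also do not know whether the depth in Theorem 1 must grow with $\Delta$. With ports, a depth independent of $\Delta$ suffices [1].

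## A Proofs

### A.1 Dominating Sets

**Lemma 8.** *Throughout Algorithm 1, $H$ has no isolated node, and every settled set $S$ satisfies $|S|\le|N(S)|$.*

*Proof.* Initially there is no isolated node, by the definition of a weak 2-coloring.

In Steps 2 and 4, $S$ consists of all nodes of one color whose neighborhoods lie in some set $T$. A surviving node of that color has a neighbor outside $T\supseteq N(S)$, and this neighbor survives. A surviving node of the other color has no neighbor in $S$ and loses no edge. Hence settling isolates no node.

In Step 2, all nodes of $N(S)$ are light, so
$$|S|=\sum_{y\in S}\sum_{x\in N(y)}\frac1{\deg(y)}\le\sum_{x\in N(S)}\ell(x)\le|N(S)|.$$

The nodes of $X$ that survive Step 2 keep all their edges, so their loads do not decrease. Every neighbor of a surviving light node is mixed. Therefore the set $S$ of Step 4 contains only heavy nodes. With the current loads and degrees,
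$$|S|\le\sum_{x\in S}\ell(x)=\sum_{y\in N(S)}\frac{|N(y)\cap S|}{\deg(y)}\le|N(S)|.$$

In Step 5, a node that deletes edges keeps its edge to an unmixed neighbor. A mixed node keeps its edge to a light neighbor, because light nodes survive Step 4 and delete nothing in Step 5.

In Step 6, each end of a deleted edge has another edge whose pair of marks is not $(i,j)$. That edge survives the step. ∎

**Lemma 9.** *If an edge survives an iteration of the outer loop, then at least one of its ends loses an edge during that iteration.*

*Proof.* Suppose that $\{w,b\}$ survives and neither end loses an edge. Consider either pass through Steps 1–5, and call the two ends $x\in X$ and $y\in Y$.

Since $x$ survives Step 4, it has a mixed neighbor. Since it deletes nothing in Step 5, all its neighbors are mixed. Thus $y$ has a light neighbor. It also has a heavy neighbor, because it survives Step 2.

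Apply this to both passes. Each node is marked once per iteration, so both $w$ and $b$ have neighbors of both marks throughout Step 6. That step deletes $\{w,b\}$ when $(i,j)$ is its pair of marks, a contradiction. ∎

**Proof of Theorem 1.** The degrees of the ends of an edge initially sum to at most $2\Delta$. By Lemma 9, no edge survives $2\Delta$ iterations. By Lemma 8, no node survives either. Hence the deleted sets $S\cup N(S)$ partition $V$. Each $S$ dominates its part and contains at most half of it. The output is therefore a dominating set of size at most $n/2\le(\Delta+1)\gamma/2$.

To implement the algorithm, let the embedding of a node record its whole history, including its marks and the conditions it evaluates in each step. By induction on the steps, whether an edge belongs to $H$ is a function of the histories of its two ends. A node can therefore extract the histories of its neighbors in $H$ from the multiset that it receives in $G$. Each step then takes $O(1)$ MB layers, for a total of $O(\Delta)$.

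Finally, no VV$_\text{C}$-GNN has ratio below $(\Delta+1)/2$ with either coloring [1; 14, Theorems 3, 5, and 6]. ∎

### A.2 Vertex Covers

**Proof of Proposition 2.** The algorithm of [2] gives ratio $2$ in the constant-time MB model; see also [8, Section 3.3].

For the lower bound, color a 4-cycle black, black, white, white. Give each monochromatic edge port 1 at both ends, and each other edge port 2. Swapping the two black nodes and the two white nodes preserves edges, colors, and ports. Both ends of each monochromatic edge thus have the same output. All four nodes must be selected, while $\tau=2$. ∎

**Proof of Lemma 5.** The partial derivative
$$g_x(p)=\frac{\partial\Phi}{\partial p_x}=1-\sum_{y\in N(x)}c_y\prod_{x'\in N(y)\setminus\{x\}}(1-p_{x'})$$
is nondecreasing in every coordinate. Call $x$ *fractional* if $0<p_x<1$. A phase consists of two moves.

- Every fractional $x$ with $g_x\ge0$ sets $p_x=1$.
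- The derivatives are recomputed, and every fractional $x$ with $g_x<0$ sets $p_x=0$.

Along the line segment traced by the first move, coordinates only increase, so the derivatives of the moving coordinates stay nonnegative. Along the second move, coordinates only decrease, so the derivatives of the moving coordinates stay negative. Hence neither move decreases $\Phi$.

Suppose that $x$ is still fractional after a phase. Then $g_x$ changed during the first move, so the product belonging to some $y\in N(x)$ changed. This means that $y$ acquired its first neighbor of value $1$. That happens at most once for each $y$. After $\Delta+1$ phases, all values are therefore integral, and we take $A=\{x:p_x=1\}$.

To compute the derivatives, each $y$ broadcasts $c_y\prod_{x'\in N(y)}(1-p_{x'})$. A fractional $x$ sums these numbers, divides by $1-p_x$, and subtracts the result from $1$. A phase thus takes $O(1)$ MB layers. ∎

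Local approximation of the fractional problem is known [10]. We include a proof to make clear that ports are not needed.

**Lemma 10.** *For every $\varepsilon>0$, an MB-GNN computes numbers $a_v\ge0$ with $a_u+a_v\ge1$ on every edge and $\sum_va_v\le(1+\varepsilon)\tau$.*

*Proof.* On $[0,1]^V$, consider the convex function
$$F(a)=\sum_va_v+\sum_{\{u,v\}\in E}\max(0,1-a_u-a_v).$$
It has the subgradient $h_v=1-|\{u\in N(v):a_u+a_v<1\}|$, and $\|h\|^2\le\Delta^2n$. Start at $a^0=0$, and obtain $a^{t+1}$ by clipping $a^t-\eta h^t$ to $[0,1]^V$. This takes one MB layer.

If $a^*$ is the indicator vector of a minimum vertex cover, then
$$\|a^{t+1}-a^*\|^2\le\|a^t-a^*\|^2-2\eta\,(F(a^t)-\tau)+\eta^2\Delta^2n.$$
Sum over $t<T$ with $\eta=1/(\Delta\sqrt T)$. By convexity, the average iterate $\bar a$ satisfies $F(\bar a)\le\tau+\Delta n/\sqrt T$. Since $n\le(\Delta+1)\tau$, this is at most $(1+\varepsilon)\tau$ for some $T=T(\Delta,\varepsilon)$. The values
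$$a_v=\bar a_v+\tfrac12\sum_{u\in N(v)}\max(0,1-\bar a_u-\bar a_v)$$
are feasible and sum to $F(\bar a)$. ∎

**Proof of Theorem 3(a) and (b).** Take $a$ from Lemma 10. For a target ratio $\rho$, put $q_v=1-\rho a_v\le1$. Then
$$q_u+q_v\le2-\rho\quad\text{for every edge }\{u,v\}.\tag{1}$$
It suffices to compute an independent set of size at least $\sum_vq_v$. Its complement is a vertex cover of size at most $\rho\sum_va_v\le\rho(1+\varepsilon)\tau$.

*(a)* Let $\rho=1+(1-1/\Delta)\Delta^{-1/(\Delta-1)}$. Differentiation shows that
$$2-\rho=\min_{0\le z\le1}\big(z+(1-z)^\Delta\big).$$
Apply Lemma 5 with $p_w=\max(q_w,0)$ on the white nodes and $c_b=1$ on the black nodes.

For a black node $b$, let $z=\max_{w\in N(b)}p_w$. The product belonging to $b$ in $\Phi(p)$ is at least $(1-z)^\Delta$. If $z=0$, this equals $1\ge q_b$. Otherwise, (1) gives $q_b\le2-\rho-z\le(1-z)^\Delta$. Thus $\Phi(p)\ge\sum_vq_v$. The required independent set consists of $A$ and the black nodes outside $N(A)$. Rescaling $\varepsilon$ proves (a).

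*(b)* Define
$$\delta=\frac{\ln\Delta-3\ln\ln\Delta}{\Delta},\quad \theta=\frac{\delta}{(1-\delta)^\Delta},\quad \mu=\frac{\delta\Delta}{1-\theta},\quad \lambda=\frac{e^{-\mu}}{1-\theta},\quad \rho=2-2\delta.$$
We have $(1-\delta)^\Delta\sim\ln^3\Delta/\Delta$. Hence $\theta=O(\ln^{-2}\Delta)$ and $\mu=\delta\Delta+o(1)$. For large $\Delta$, both $(1-\delta)^\Delta$ and $e^{-\mu}$ are therefore at least $2\delta$.

Let $I_0=\{v:q_v\ge2\delta\}$, and let $H$ be induced by $\{v:0<q_v<2\delta\}$. By (1), $I_0$ is independent and has no neighbor in $H$. Also by (1), the set $P=\{v\in V(H):q_v>\delta\}$ is independent. Since
$$\sum_vq_v\le|I_0|+\delta|V(H)\setminus P|+2\delta|P|,$$
it remains to find an independent set in $H$ of size at least $\delta|V(H)\setminus P|+2\delta|P|$.

We now work in $H$. Let $W_1,B_1$ be the white and black nodes in $P$, and let $W_0,B_0$ be those outside $P$. For a black node $b$, put
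$$s_b=(1-\delta)^{|N(b)\cap W_0|},\qquad k_b=|N(b)\cap W_1|.$$
For $b\in B_1$, let $c_b=1$, so that $c_bs_b\ge2\delta$. For $b\in B_0$, let
$$t_b=\begin{cases}\delta/s_b&\text{if }\lambda k_b\le1,\\0&\text{otherwise,}\end{cases}\qquad c_b=t_b(1-\lambda k_b).$$
In both cases, $0\le t_b\le\theta$, $c_b\ge0$, and $c_bs_b\ge\delta(1-\lambda k_b)$.

*First rounding.* Apply Lemma 5 with $X=W_0$, $Y=B_0\cup B_1$, $p\equiv\delta$, and weights $c_b$. Let $A$ be the result and put $U=(B_0\cup B_1)\setminus N(A)$. Using $\sum_bk_b\le\Delta|W_1|$ and $\delta\lambda\Delta=\mu e^{-\mu}$, we get
$$|A|+\sum_{b\in U}c_b\ge\delta|W_0|+\delta|B_0|+2\delta|B_1|-\mu e^{-\mu}|W_1|.\tag{2}$$

*Second rounding.* Apply Lemma 5 with $X=U\cap B_0$, $Y=W_1$, $p_b=t_b$, and unit weights. Let $A'$ be the result. We have $1-t\ge e^{-t/(1-\theta)}$ for $0\le t\le\theta$, and $e^{-z}\ge e^{-\mu}(1+\mu-z)$ for all $z$. Hence each $w\in W_1$ satisfies
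$$\prod_{b\in N(w)\cap X}(1-t_b)\ge(1+\mu)e^{-\mu}-\lambda\sum_{b\in N(w)\cap X}t_b.$$
Summing over $w$ and adding $\sum_{b\in X}t_b$ gives
$$|A'|+|W_1\setminus N(A')|\ge\sum_{b\in U\cap B_0}c_b+(1+\mu)e^{-\mu}|W_1|.\tag{3}$$

Let
$$I=A\cup(U\cap B_1)\cup A'\cup(W_1\setminus N(A')).$$
This set is independent, because no edge joins $A$ to $U$, $B_1$ to $W_1$, or $A'$ to $W_1\setminus N(A')$. By (2) and (3),
$$|I|\ge\delta|W_0|+\delta|B_0|+2\delta|B_1|+e^{-\mu}|W_1|.$$
This suffices because $e^{-\mu}\ge2\delta$. Taking $\varepsilon=1/\Delta$ gives a ratio of at most $2-2\delta+2/\Delta$. ∎

The two remaining lower bounds share a construction. Let $K$ be a possibly random 2-colored graph with degrees at most $\Delta-1$, whose sides $B,W$ have at most $m$ nodes each. Isolated nodes are allowed here and are left out of the cover. We define $K_t$ for $t\in[-1,1]$ as follows.

- If $t\ge0$, attach a white leaf to each node of $B$ independently with probability $t$.
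- If $t\le0$, attach a black leaf to each node of $W$ independently with probability $|t|$.

Run an algorithm on $K_t$, and suppose that it outputs a vertex cover $C$ with expected ratio at most $\alpha$. Put
$$\varphi(t)=\frac{\mathbb E|B\setminus C|}{m},\qquad\psi(t)=\frac{\mathbb E|W\setminus C|}{m},\qquad\sigma=\frac{\mathbb E(|B|+|W|)}{m}-\alpha.$$

**Lemma 11.** *These functions satisfy*
$$\varphi+\psi\ge\sigma,\qquad\psi(1)\ge\sigma,\qquad\varphi(-1)\ge\sigma.\tag{4}$$
*Moreover, any two continuous nonnegative functions on $[-1,1]$ satisfying (4) are both at least $\sigma/2$ at some common point.*

*Proof.* One of $B,W$ covers $K_t$, so $\mathbb E|C|\le\alpha m$. This gives the first inequality. At $t=1$, the cover contains an end of each attached edge, so $|C|\ge|B|+|W\cap C|$. This gives the second, and the third is symmetric.

For the last claim, we may assume $\sigma>0$. The closed sets $\{\varphi\ge\sigma/2\}$ and $\{\psi\ge\sigma/2\}$ are nonempty and cover $[-1,1]$. Since the interval is connected, they intersect. ∎

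**Lemma 12** ([13, Theorem 9 with $\gamma=1/2$]). *Let $g_B,g_W$ be measurable $\{0,1\}$-valued functions of a rooted neighborhood of some fixed radius, with node labels in $[0,1]$. Suppose that applying them to the two sides of any labeled bipartite graph selects an independent set. On the Poisson$(d)$ Galton–Watson tree with independent uniform labels,*
$$\min(\mathbb Eg_B,\mathbb Eg_W)\le(1+o(1))\frac{\ln d}{d},$$
*where the $o(1)$ term depends only on $d$.*

**Proof of Theorem 3(c).** Take an $L$-layer VV$_\text{C}$-GNN with ratio $\alpha$. For each $t\in[-1,1]$, define the following rule on labeled bipartite graphs.

1. Split each label into two numbers $\xi_v,\zeta_v$, which are independent and uniform when the label is uniform.
2. Delete each node that has degree at least $\Delta$ or has two neighbors with equal $\zeta$. Call the remaining graph $K$.
3. Form $K_t$ by attaching a leaf to each node $v$ on the appropriate side with $\xi_v<|t|$.
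4. Number the edges at each node in increasing order of its neighbors' $\zeta$, with an attached leaf last.
5. Run the GNN, and select the nodes of $K$ outside its cover.

This rule has radius at most $L+2$ and always selects an independent set, so Lemma 12 applies to it.

Let $d=\Delta-\Delta^{2/3}$. Apply the rule to the random bipartite graph with $m$ nodes per side and edge probability $d/m$. As $m\to\infty$, its neighborhoods converge in distribution to the Poisson$(d)$ Galton–Watson tree. Thus $\varphi(t)$ and $\psi(t)$ converge to the two expectations in Lemma 12. Ties in $\zeta$ have probability zero, so $\sigma$ converges to $2(1-\kappa)-\alpha$, where
$$\kappa=\Pr[\mathrm{Poisson}(d)\ge\Delta]\le e^{-\Delta^{1/3}/2}.$$

The limits satisfy (4). They are continuous in $t$, because each output depends on boundedly many leaf choices. Lemmas 11 and 12 now give
$$1-\kappa-\frac\alpha2\le(1+o(1))\frac{\ln d}{d}.$$
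Since $d\sim\Delta$ and $\kappa=o(1/\Delta)$, the claim follows. ∎

**Proof of Theorem 4.** Let $d=\Delta-1$, $\beta=2\ln d/d$, and $k=\lceil\beta m\rceil$. Take the union of $d$ independent uniform perfect matchings between two sets of $m$ nodes, merging parallel edges. One matching avoids all edges between two given $k$-sets with probability at most $(1-k/m)^k\le e^{-\beta k}$. The expected number of pairs of $k$-sets, one on each side, with no edge between them is therefore at most
$$(e/\beta)^{2k}e^{-\beta dk}=\Big(\frac{e}{2\ln d}\Big)^{2k}<1.$$
Fix a graph $K$ with no such pair. Fix identifiers and ports for its nodes and all potential leaves, and give the algorithm the size bound $3m$.

Suppose that $\alpha<2-2\beta$. The functions $\varphi,\psi$ are polynomials on each half of $[-1,1]$ and are continuous at $0$. By Lemma 11, for some $t$, both $|B\setminus C|$ and $|W\setminus C|$ have expectation at least $(1-\alpha/2)m$. Note that $1-\alpha/2>\beta$.

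Let $r=o(\log m)$ be the number of rounds. Outputs at distance more than $2r+2$ in $K$ depend on disjoint sets of leaf choices and random bits. Both variances are thus at most $m\Delta^{2r+3}=o(m^2)$. By Chebyshev's inequality, for large $m$ both sets have at least $k$ nodes with positive probability. No edge joins them, which contradicts the choice of $K$. ∎

### A.3 Set Aggregation

A graph *realizes* the pattern $(d_1,d_2,d_3,d_4)$ if its nodes are partitioned into $V_1,\dots,V_4$ so that:

- every node of $V_i$ has degree $d_i$;
- every node of $V_i$ has a neighbor in $V_j$ exactly when $|i-j|=1$.

We color $V_1,V_3$ white and $V_2,V_4$ black. This is a 2-coloring and also a weak 2-coloring, so lower bounds on these inputs apply to all three features.

**Lemma 13.** *Fix an SB-GNN and a pattern. The output at a node of $V_i$ depends only on $i$, and not on the node or the realization.*

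*Proof.* The input feature depends only on $i$. If the embeddings in one layer depend only on the class, so do the sets of neighboring embeddings. The claim follows by induction on the layers. ∎

Both patterns below are palindromes. Reversing the class indices of a realization, and recoloring accordingly, gives another realization.

**Proof of Theorem 6.** Selecting all nodes gives the upper bound. For the lower bound, let $k=\lceil\sqrt\Delta\rceil$ and use the pattern $(k,\Delta,\Delta,k)$. To dominate $V_1$ and $V_4$, the GNN must select $V_1$, or $V_4$, or both $V_2$ and $V_3$.

*Case 1: it selects $V_1$.* The case of $V_4$ is symmetric. Take $\Delta-1$ copies of $K_{\Delta-1,k}$, each with $\Delta-1$ nodes in $V_1$ and $k$ nodes in $V_2$. Split $V_2$ into $k$ groups of size $\Delta-1$, and join each group to its own node of $V_3$. Join these $k$ nodes to a single node of $V_4$. This realizes the pattern.

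The set $V_3$ together with one $V_2$-node from each copy is dominating. Hence the ratio is at least
$$\frac{(\Delta-1)^2}{\Delta-1+k}\ge\Delta-1-k\ge\Delta-\sqrt\Delta-2.$$

*Case 2: it selects $V_2$ and $V_3$.* Between these classes, put $k-1$ copies of $K_{\Delta-1,\Delta-1}$ and one further disjoint edge $\{u_2,u_3\}$, with $u_i\in V_i$. Split $V_2\setminus\{u_2\}$ into $\Delta-1$ groups of size $k-1$. For each group, create a node of $V_1$ adjacent to the group and to $u_2$. Construct $V_4$ from $V_3$ in the same way. This realizes the pattern.

The nodes $u_2,u_3$, together with one node from each side of each copy, form a dominating set of size $2k$. Hence the ratio is at least
$$\frac{(k-1)(\Delta-1)}{k}\ge\Delta-1-\sqrt\Delta.\qquad∎$$

**Proof of Theorem 7.** For the lower bound, let $j=\lfloor\sqrt\Delta\rfloor$ and use the pattern $(\Delta,j+1,j+1,\Delta)$. The GNN must select $V_2$ or $V_3$, and by symmetry we may assume that it selects $V_2$.

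Let $V_4$ be one node joined to $\Delta$ nodes of $V_3$. Give each of these $j$ private neighbors in $V_2$. Split $V_2$ into $j$ groups of size $\Delta$, and join each group completely to $j$ new nodes of $V_1$. This realizes the pattern. The GNN selects at least $j\Delta$ nodes, while $V_1\cup V_3$ is a vertex cover of size $j^2+\Delta\le2\Delta$. The ratio is at least $j/2$.

For the upper bound, select $v$ if it has a neighbor of degree at most $\deg(v)$. This takes one SB layer and covers every edge.

Let $C^*$ be a minimum vertex cover, and let $J$ be the set of selected nodes outside $C^*$. Assign each $v\in J$ to a neighbor $u$ with $\deg(u)\le\deg(v)$, which necessarily lies in $C^*$. Let $k_u\le\deg(u)$ be the number of nodes assigned to $u$. Since $J$ is independent,
$$\sum_{u\in C^*}k_u\deg(u)\le\sum_{v\in J}\deg(v)\le|E|\le\sum_{u\in C^*}\deg(u).\tag{5}$$
Every $u\in C^*$ satisfies
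$$(2\sqrt\Delta-1)\,k_u\le\Delta+(k_u-1)\deg(u).$$
For $k_u=0$, this says that $\deg(u)\le\Delta$. For $k_u\ge1$, it follows from $\deg(u)\ge k_u$ and $(k_u-\sqrt\Delta)^2\ge0$. Summing over $u$ and using (5) gives $(2\sqrt\Delta-1)|J|\le\Delta\tau$. The ratio is therefore at most
$$1+\frac{\Delta}{2\sqrt\Delta-1}\le\frac{\sqrt\Delta+3}{2}.\qquad∎$$
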